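# Topological Limits to the Transferability of Spectral Graph Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levie, Huang, Bucci, Bronstein and Kutyniok proved that spectral ConvNets transfer between graphs that discretize a common space, even when the graphs have different topologies. We ask how different the topologies can be. We allow graphs of any size and degree, arbitrary non-negative weights, and arbitrary linear sampling operators. For linear filters there is no restriction, since weighted paths imitate every closed manifold. For ReLU ConvNets we show that planar graphs discretize exactly five closed manifolds, with any Riemannian metric: the circle, the sphere, the projective plane, the torus and the Klein bottle. More generally, we determine which manifolds are discretized by meshes on any given surface. Graphs of bounded treewidth discretize only the circle, and no proper minor-closed class discretizes a manifold of dimension three or more. The main tool is a theorem that extracts approximate graph covers from transferability.

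## 1 Introduction

The parameters of a spectral graph convolutional neural network (ConvNet) do not refer to any particular graph, so one network can be run on many graphs. Levie et al. [15] showed that the outputs approximately agree when the graphs discretize the same continuous space. Their notion of discretization is deliberately permissive. It asks for a stable linear sampling operator that, on band-limited signals, nearly intertwines the Laplacians and nearly commutes with the activation function. It does not ask the graph to resemble the space.

This raises a question. *Which spaces can be discretized by graphs of a prescribed topology?* For example, can a large planar graph with well-chosen weights stand in for a three-dimensional space, or for a surface with two handles?

### 1.1 Discretization of manifolds by graphs

Earlier work gives sufficient conditions. Proximity graphs approximate the Laplace–Beltrami operator [6], and ConvNets on such graphs converge to manifold networks [21]. Convergence of networks has also been derived from generalized norm resolvent convergence [12]. These results start from a given approximation scheme, and do not say which classes of graphs admit one.

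### 1.2 Restrictions on planar and minor-free graphs

Graphs that exclude a minor behave in several ways like two-dimensional objects. For bounded degree and unit weights, the $k$-th eigenvalue on $N$ vertices is $O(k/N)$ [10], and distributional limits are recurrent [4, 14]. For arbitrary weights, planarity bounds the multiplicity of the second eigenvalue [9]. These results do not answer our question. A discretization may have unbounded degrees, weights of very different sizes, and any number of low eigenvalues unrelated to the manifold.

The closest combinatorial work concerns planar covers [17], planar emulators [8], and covers embedded in other surfaces [5]. We borrow from it the idea of contracting components of preimages and applying Euler's formula. Our covers, however, are weighted and inexact, and must be extracted from analytic hypotheses. Our answer for surfaces parallels the classical fact, explained by Ahlfors' theory of covering surfaces [1], that $\mathbb C$ has non-constant holomorphic maps only to those compact Riemann surfaces with genus at most one.

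### 1.3 Our contribution

**The role of the activation function.** Linear filters cannot detect topology (Proposition 3). Commutation with ReLU forces sampling to be weighted evaluation at points (Proposition 4).

**The covering theorem.** Graphs that discretize a manifold contain, as minors, approximate covers of every graph drawn on that manifold (Theorem 7).

**Dimension.** A minor-closed class can discretize some manifold of dimension one, two, or at least three exactly when it contains all paths, all planar graphs, or all graphs, respectively (Theorem 9).

**Meshes.** Surfaces of non-negative Euler characteristic are discretized by planar graphs. Any other surface is discretized by meshes on a surface $\Sigma$ exactly when it, or its orientable double cover, is a connected summand of $\Sigma$ (Theorem 10).

**Main message.** *Transferability ignores some topology, but not all of it. A planar graph can stand in for a torus. No choice of size, weights or sampling lets it stand in for a double torus or a three-dimensional space.*

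The longer proofs are in the appendix.

## 2 Theoretical framework of graph discretization

In this section we fix the setting and relate it to that of [15].

### 2.1 Graph Laplacians and classes of graphs

Graphs are finite, simple and undirected, and signals are real. A **weighted graph** $G$ has vertex weights $m_x>0$ and edge weights $c_{xy}=c_{yx}\ge0$, with $c_{xy}=0$ when $xy$ is not an edge. The space $L^2(G)$ has inner product $\sum_x m_xu(x)v(x)$, and the **Laplacian** is
$$\Delta u(x)=\frac1{m_x}\sum_y c_{xy}\big(u(x)-u(y)\big).$$
This includes all rescalings of the unnormalized and random walk Laplacians. The normalized Laplacian differs from the latter by a positive diagonal conjugation, which can be absorbed into sampling.

We write $\mathsf v(G)$ and $\mathsf e(G)$ for the numbers of vertices and edges. A **minor** is obtained by deleting vertices and edges and contracting edges. Surfaces are closed and connected, and $\chi$ is the Euler characteristic. The graphs embeddable in a surface $\Sigma$ form a minor-closed class $\mathcal G_\Sigma$.

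### 2.2 Graphs discretizing a manifold

Let $\mathcal M$ be a closed connected smooth Riemannian manifold of positive dimension, with volume measure $\mu$ and Laplacian $\mathcal L=-\operatorname{div}\nabla$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $\phi_k$. The **Paley–Wiener space** $PW(\lambda)$ is spanned by the $\phi_k$ with $\lambda_k\le\lambda$, and $P(\lambda)$ is the projection onto it. Put $PW=\bigcup_\lambda PW(\lambda)$ and $\rho(t)=\max\{t,0\}$.

**Definition 1.** Weighted graphs $G_n$ **discretize** $\mathcal M$ if there are linear maps $S_n:PW\to L^2(G_n)$ and a constant $C$ such that, for every $f\in PW$,

- **(D1)** $C^{-1}\|f\|\le\liminf_n\|S_nf\|\le\limsup_n\|S_nf\|\le C\|f\|$;
- **(D2)** $\|\Delta_nS_nf-S_n\mathcal Lf\|\to0$;
- **(D3)** $\lim_{\lambda\to\infty}\limsup_n\|\rho(S_nf)-S_nP(\lambda)\rho(f)\|=0$.

A class of graphs discretizes $\mathcal M$ if some sequence of its members, suitably weighted, does.

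These conditions follow from those in [15, Section 4.1]. Boundedness and asymptotic reconstruction give (D1), convergence of Laplacians is (D2), and asymptotic commutation gives (D3). Conversely, our constructions have $C=1$, so the adjoints of the sampling operators serve as interpolation operators.

Definition 1 is also necessary for transferability itself.

**Proposition 2.** Let $S_n:PW\to L^2(G_n)$ be linear, let $R_n^\lambda$ be the adjoint of $S_n|_{PW(\lambda)}$, and let $g(t)=1/(1+t)$. Suppose that
$$R_n^\lambda\mathcal N_nS_nf\to P(\lambda)\mathcal Nf\qquad(f\in PW,\ \lambda>0)$$
when $(\mathcal N_n,\mathcal N)$ is each of $(\rho,\rho)$, $(g(\Delta_n),g(\mathcal L))$ and $(g^2(\Delta_n),g^2(\mathcal L))$. Then the $G_n$ discretize $\mathcal M$.

*Proof.* The hypothesis says that $\langle\mathcal N_nS_nf,S_nf'\rangle\to\langle\mathcal Nf,f'\rangle$ for all $f,f'\in PW$. Since $f=\rho(f)-\rho(-f)$, this gives (D1) with $C=1$. Expanding squares,
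$$\sum_\pm\|\rho(\pm S_nf)-S_nP(\lambda)\rho(\pm f)\|^2\to\|f\|^2-\sum_\pm\|P(\lambda)\rho(\pm f)\|^2,$$
which gives (D3). In the same way,
$$\|g(\Delta_n)S_nf-S_ng(\mathcal L)f\|\to0.\tag{1}$$
Put $S_n'=g(\Delta_n)S_n(1+\mathcal L)$. By (1), $\|S_n'f-S_nf\|\to0$, so $S_n'$ satisfies (D1) and (D3). The identity $\Delta_nS_n'=S_n(1+\mathcal L)-S_n'$ gives (D2). ∎

### 2.3 Linear filters do not detect topology

By the transferability inequality of [15], (D2) makes every Lipschitz filter transferable. This alone places no restriction on topology.

**Proposition 3.** For every $\mathcal M$, there are weighted paths satisfying (D1) and (D2).

*Proof.* Choose $0=\kappa_0<\dots<\kappa_n$ with $|\kappa_k-\lambda_k|\le1/n$. Write multiplication by $t$ in the orthonormal polynomials of the counting measure on these points. After sign changes, this is a symmetric tridiagonal matrix $J$ with negative entries next to the diagonal and eigenvalues $\kappa_k$. By Perron–Frobenius it has a positive null vector $h$. The path with $m_x=h_x^2$ and $c_{xy}=-J_{xy}h_xh_y$ has Laplacian $h^{-1}Jh$. Let $S_n$ send $\phi_0,\dots,\phi_n$ to its orthonormal eigenvectors, and the other $\phi_k$ to zero. ∎

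## 3 The covering theorem

In this section we turn Definition 1 into a statement about graph minors.

### 3.1 Sampling that commutes with ReLU

The following is an asymptotic version of the principle that order isomorphisms are weighted composition operators (see [2] for its use with Laplacians).

**Proposition 4.** Suppose that the $G_n$ discretize $\mathcal M$. After passing to a subsequence and multiplying all $S_n$ by one constant, there are signals $h_n>0$ and maps $p_n:V(G_n)\to\mathcal M$ such that
$$\|\Delta_nh_n\|\to0,\qquad \sum_xm_xh_n(x)^2\delta_{p_n(x)}\to\mu\ \text{ weakly},$$
and $\|S_nf-h_n\,(f\circ p_n)\|\to0$ for every $f\in PW$.

The graph may wind around the manifold many times under $p_n$, and its sheets may branch, merge and carry unequal mass. The next definition allows for this.

### 3.2 Approximate covers

**Definition 5.** An **$\epsilon$-cover** of a graph $B$ is a graph $H$ with non-negative vertex weights $d$, non-negative edge weights $w$, and a partition of its vertices into fibers $H_i$, $i\in V(B)$, such that:

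1. Edges join $H_i$ to $H_j$ only if $ij\in E(B)$.
2. $\sum_{x\in H_i}d(x)=1$ for every $i$.
3. For every ordered pair $(i,j)$ of adjacent vertices,
$$\sum_{y\in H_j}w(xy)\le d(x)\quad(x\in H_i),\qquad\sum_{x\in H_i,\,y\in H_j}w(xy)\ge1-\epsilon.$$

An ordinary $k$-fold cover is a $0$-cover with $d=w=1/k$.

**Lemma 6.** Let $H$ be an $\epsilon$-cover of $B$.

1. Let $H^t$ be the subgraph induced by $\{d>t\}$. Then
$$\int_0^1\mathsf v(H^t)\,dt=\mathsf v(B),\qquad\int_0^1\mathsf e(H^t)\,dt\ge(1-\epsilon)\mathsf e(B).\tag{2}$$
For $t\ge1/2$, the graph $H^t$ is isomorphic to a subgraph of $B$.
2. Call a path $x_0\cdots x_\ell$ with $x_s\in H_{i_s}$ a **lift** of the path $i_0\cdots i_\ell$ of $B$. The lifts of any such path carry a measure of mass at least $1-\ell\epsilon$ whose marginal at each position is at most $d$.

*Proof.* The integrals equal $\sum_xd(x)$ and $\sum_{xy\in E(H)}\min\{d(x),d(y)\}$, and each minimum is at least $w(xy)$. A fiber has at most one vertex of weight above $1/2$.

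For part 2, draw $x_0$ from $d$. Move from $x$ to $y$ in the next fiber with probability $w(xy)/d(x)$, and discard the remaining probability. By induction every marginal is at most $d$, so each step discards mass at most $\epsilon$. ∎

### 3.3 From transferability to covers

**Theorem 7.** Suppose that the $G_n$ discretize $\mathcal M$. Let $B$ be a graph embeddable in $\mathcal M$, and let $\epsilon>0$.

1. For all large $n$, some minor of $G_n$ is an $\epsilon$-cover of $B$.
2. If, in addition, the $k$-th eigenvalue of $\Delta_n$ tends to $\lambda_k$ for every $k$, then $B$ itself is a minor of $G_n$ for all large $n$.

The proof divides $G_n$ into one region for each vertex of $B$. Each connected component of a region is spread evenly over the corresponding part of $\mathcal M$, and $d$ is its density there. The weight $w$ is the flux of a current between two components.

## 4 Constructions of discretizing graphs

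We next list the discretizations that do exist.

**Proposition 8.**

1. Every $\mathcal M$ is discretized by some sequence of graphs.
2. A surface $\mathcal M$ is discretized by $\mathcal G_{\hat{\mathcal M}}$ for every finite covering surface $\hat{\mathcal M}$, including $\mathcal M$ itself.
3. The circle is discretized by paths. The torus and the Klein bottle are discretized by planar graphs.

For part 3 we unroll a mesh into a long cylinder, whose two ends carry a negligible share of the mass. By Theorem 7(2), the full spectrum cannot converge in any planar discretization of the torus. So the permissiveness of the definition in [15] really does change which topologies are allowed.

## 5 Classification of transferable topologies

We now combine the covering theorem with these constructions.

### 5.1 Minor-closed classes and dimension

We use two classical facts about a minor-closed class $\mathcal G$. If it omits some graph, then $\mathsf e\le K\mathsf v$ on $\mathcal G$ for some constant $K$ [16]. If it omits some planar graph, then it has bounded treewidth [18].

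**Theorem 9.** Let $\mathcal G$ be a minor-closed class.

1. If $\dim\mathcal M=1$, then $\mathcal G$ discretizes $\mathcal M$ if and only if it contains all paths.
2. If $\dim\mathcal M=2$ and $\mathcal G$ discretizes $\mathcal M$, then $\mathcal G$ contains all planar graphs. The converse holds when $\chi(\mathcal M)\ge0$.
3. If $\dim\mathcal M\ge3$, then $\mathcal G$ discretizes $\mathcal M$ if and only if it contains all graphs.

Moreover, if $\mathcal G$ omits some graph, it discretizes only finitely many surfaces up to homeomorphism.

*Proof.* Sufficiency follows from Proposition 8, since the sphere covers the projective plane. For necessity, Theorem 7 shows that $\mathcal G$ contains an $\epsilon$-cover $H$ of every graph $B$ embeddable in $\mathcal M$, for every $\epsilon>0$. Taking $B$ to be a path and using Lemma 6(2) proves part 1.

If $\mathsf e\le K\mathsf v$ on $\mathcal G$, then (2) gives $\mathsf e(B)\le K\mathsf v(B)$. This fails for a large complete graph. That graph embeds in every manifold of dimension at least three, and in all but finitely many surfaces. This proves part 3 and the last assertion.

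For part 2, suppose that all graphs in $\mathcal G$ have treewidth at most $k$. Place $r=2k+2$ points on a circle in the plane, join every pair by a segment, and turn the crossings into vertices. Let $B$ be this planar graph, and let $P_{ij}$ be the path along the segment from $i$ to $j$. For fixed $i$, these paths meet only at $i$.

Root a tree decomposition of $H$ with bags of size at most $k+1$. Let $\tau(x)$ be the highest node whose bag contains $x$. Order the vertices by increasing depth of $\tau(x)$, as is done for generalized coloring numbers [11].

On any path starting at $x$, the first vertex $y$ earlier than $x$ lies in the bag of $\tau(x)$. Indeed, by induction along the path, the vertices before $y$ occur only in the subtree rooted at $\tau(x)$. Hence $y$ occurs in that subtree, while $\tau(y)$ is no deeper than $\tau(x)$.

Let $Z_{ij}$ be the set of $x\in H_i$ joined to an earlier vertex by a lift of $P_{ij}$. For different $j$, such lifts meet only at $x$, so $x$ lies in at most $k$ of the sets $Z_{ij}$. One end of every lift is later than the other, so Lemma 6(2) gives $d(Z_{ij})+d(Z_{ji})\ge1-\epsilon\,\mathsf e(B)$. Summing over pairs,
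$$\binom r2\big(1-\epsilon\,\mathsf e(B)\big)\le kr,$$
which is false for small $\epsilon$. ∎

### 5.2 Meshes on a given surface

Call a surface $\mathcal M$ a **summand** of $\Sigma$ if $\Sigma$ is homeomorphic to a connected sum $\mathcal M\#\Sigma'$, where $\Sigma'$ may be the sphere. In that case $\mathcal G_{\mathcal M}\subseteq\mathcal G_\Sigma$.

**Theorem 10.** Let $\mathcal M$ be a surface with $\chi(\mathcal M)<0$. Then $\mathcal G_\Sigma$ discretizes $\mathcal M$ if and only if either $\mathcal M$ is a summand of $\Sigma$, or $\mathcal M$ is non-orientable and its orientable double cover is a summand of $\Sigma$.

For orientable surfaces, meshes of genus $a$ therefore discretize a surface of genus $b$ exactly when $b\le\max\{a,1\}$. Taking $\Sigma$ to be the sphere and using Theorem 9 gives the following.

**Corollary 11.** Planar graphs discretize $\mathcal M$ if and only if $\mathcal M$ is a circle, a sphere, a projective plane, a torus or a Klein bottle.

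### 5.3 A non-asymptotic form

The ConvNet bound in [15, Section 4.2] assumes that the Laplacian error and the commutation error are both small. In the forbidden cases they cannot both be small, however large the graph is.

**Corollary 12.** If $\mathcal G$ does not discretize $\mathcal M$, there are $\lambda,\delta>0$ with the following property. Let $G\in\mathcal G$ have any weights, let $\lambda'\ge\lambda$, and let $S:PW(\lambda')\to L^2(G)$ be linear with $\frac12\|f\|\le\|Sf\|\le2\|f\|$. Then some unit signal $f\in PW(\lambda)$ satisfies
$$\|\Delta Sf-S\mathcal Lf\|+\|\rho(Sf)-SP(\lambda')\rho(f)\|\ge\delta.$$

*Proof.* Otherwise, take a counterexample $S_n$ for $\lambda=n$ and $\delta=1/n$, extended by zero to higher frequencies. Conditions (D1) and (D2) are immediate. The upper limit in (D3) is at most $2\|\rho(f)-P(\lambda)\rho(f)\|$, so (D3) holds too. ∎

## 6 Conclusion

We determined the manifolds to which spectral ConvNets can transfer from meshes of any fixed topology. The restrictions come from the activation function together with the Laplacian, and they do not depend on the Riemannian metric.

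Some cases remain open. Our proofs use symmetric non-negative weights, so they do not cover the signed and directed Laplacians that [15] also allows. The constants in Corollary 12 are not explicit. For surfaces with $\chi<0$, our classification is complete for the classes $\mathcal G_\Sigma$ but not for all minor-closed classes. We conjecture that such a class discretizes $\mathcal M$ only if it contains all graphs of $\mathcal M$, or all graphs of its orientable double cover.

## Appendix A. Proofs

### A.1 Proof of Proposition 4

Pass to a subsequence along which $\langle S_nf,S_nf'\rangle$ converges for all $f,f'\in PW$. By (D1), the limit is $\langle Qf,f'\rangle$ for a self-adjoint $Q$ with $C^{-2}\le Q\le C^2$. By (D2) and the symmetry of $\Delta_n$, we have $\lambda_k\langle Q1,\phi_k\rangle=0$. Thus $Q1$ is a positive constant, and we rescale so that $Q1=1$.

Following [13], for $u_n\in L^2(G_n)$ and $f\in L^2(\mathcal M)$ write $u_n\rightsquigarrow f$ if
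$$\lim_{\lambda\to\infty}\limsup_n\|u_n-S_nP(\lambda)f\|=0.$$
This relation is linear, and two sequences with the same limit differ by $o(1)$ in norm. If $u_n\rightsquigarrow f$ and $u_n'\rightsquigarrow f'$, then $\langle u_n,u_n'\rangle\to\langle Qf,f'\rangle$. Every $f$ is a limit: take $S_nP(\lambda^{(n)})f$ with $\lambda^{(n)}\to\infty$ slowly.

The maps $\rho$ and $(1+\Delta_n)^{-1}$ are contractions. Approximating $f$ from $PW$ and using (D2) and (D3), we see that $u_n\rightsquigarrow f$ implies
$$\rho(u_n)\rightsquigarrow\rho(f),\qquad(1+\Delta_n)^{-1}u_n\rightsquigarrow(1+\mathcal L)^{-1}f.$$
In particular, limits respect maxima and minima.

Choose $b_n>0$ with $b_n\rightsquigarrow1$, by adding a small constant to $|S_n1|$. Put $h_n=(1+\Delta_n)^{-1}b_n$. By the minimum principle, this resolvent preserves order and $h_n>0$. Also $h_n\rightsquigarrow1$, so $\|\Delta_nh_n\|=\|b_n-h_n\|\to0$.

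We apply the ground state transform. Give the same graph the weights $\tilde m_x=h_n(x)^2m_x$ and $\tilde c_{xy}=h_n(x)h_n(y)c_{xy}$. Its Laplacian $\tilde\Delta_n$ satisfies
$$\Delta_n(h_nu)=h_n\tilde\Delta_nu+u\,\Delta_nh_n.\tag{3}$$
Let $f$ be smooth and $K=\|(1+\mathcal L)f\|_\infty$. Choose $v_n\rightsquigarrow(1+\mathcal L)f$, truncated so that $|v_n|\le Kb_n$. Put $u_n=h_n^{-1}(1+\Delta_n)^{-1}v_n$. By (3),
$$|u_n|\le K,\qquad h_nu_n\rightsquigarrow f,\qquad h_n\tilde\Delta_nu_n\rightsquigarrow\mathcal Lf.\tag{4}$$

Apply (4) to the coordinates of a smooth embedding $\iota:\mathcal M\to\mathbb R^D$. This gives maps $\iota_n$ from $V(G_n)$ to a fixed cube $\Omega\supseteq\iota(\mathcal M)$. The functions $F\in C(\Omega)$ with $h_n(F\circ\iota_n)\rightsquigarrow F\circ\iota$ form a closed vector lattice containing the affine functions. By the lattice Stone–Weierstrass theorem, this is all of $C(\Omega)$.

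Choose $p_n(x)$ so that $\iota(p_n(x))$ is nearest to $\iota_n(x)$. For $F_0=\operatorname{dist}(\cdot,\iota(\mathcal M))$ we have $\|h_n(F_0\circ\iota_n)\|\to0$. Any continuous $f$ has the form $F\circ\iota$. By uniform continuity, for each $\eta>0$ there is $K_\eta$ with $|F\circ\iota_n-f\circ p_n|\le\eta+K_\eta F_0\circ\iota_n$. Hence
$$h_n(f\circ p_n)\rightsquigarrow f\qquad(f\in C(\mathcal M)).\tag{5}$$
This gives the formula for $S_n$. Pairing (5) with $h_n$ gives the weak convergence to $\mu$. ∎

### A.2 Proof of Theorem 7

Every subsequence of $(G_n)$ also discretizes $\mathcal M$. It therefore suffices to prove the theorem along the subsequence of A.1.

Write $\|u\|_1=\sum_x\tilde m_x|u(x)|$. For continuous $f$, write $u_n\approx f$ if $\|u_n-f\circ p_n\|_1\to0$. An **approximant** of a smooth $f$ is a uniformly bounded sequence with $u_n\approx f$ and $\tilde\Delta_nu_n\approx\mathcal Lf$. By (4) and (5), every smooth function has one.

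Vertex sets $A_n$ have **density** $a$ if $\sum_{x\in A_n}\tilde m_x\delta_{p_n(x)}\to a\mu$ weakly. Every sequence of sets has a subsequence with a density, and $0\le a\le1$. So when proving that a quantity tends to zero, we may assume that densities exist. If $u_n\approx f$, then
$$\sum_{x\in A_n}\tilde m_xu_n(x)\to\int af\,d\mu.$$
Applying this to $\rho(u_n)$ gives
$$u_n\le0\text{ on }A_n\quad\Longrightarrow\quad a=0\text{ a.e. on }\{f>0\}.\tag{6}$$
We also use Green's identity
$$\sum_{x\in A}\tilde m_x\big(v\tilde\Delta_nu-u\tilde\Delta_nv\big)(x)=\sum_{x\in A,\,y\notin A}\tilde c_{xy}\big(u(x)v(y)-u(y)v(x)\big).\tag{7}$$

The next lemma provides test signals with exactly controlled supports.

**Lemma 13.** Let $u_n$ be an approximant of $f$.

1. If $\rho(f)$ is smooth, then $\rho(u_n)$ is an approximant of $\rho(f)$.
2. If $u_n\ge0$, then $\sum_{x,y:\,u_n(y)=0}\tilde c_{xy}u_n(x)\to0$.
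3. Let $\psi_n^l$ be approximants of finitely many smooth functions $\psi^l$. Every smooth $\xi\ge0$ with support in $\bigcap_l\{\psi^l>0\}$ has a non-negative approximant that vanishes outside $\bigcap_l\{\psi_n^l>0\}$.

*Proof.* All derivatives of a smooth function vanish almost everywhere on its zero set.

For part 1, let $A_n=\{u_n>0\}$. By (6), its density is $1$ on $\{f>0\}$ and $0$ on $\{f<0\}$. Therefore
$$\|1_{A_n}\tilde\Delta_nu_n-(\mathcal L\rho(f))\circ p_n\|_1\to\int\Big(a|\mathcal Lf-\mathcal L\rho(f)|+(1-a)|\mathcal L\rho(f)|\Big)d\mu=0.$$
Non-negativity of the weights gives Kato's inequality $\tilde\Delta_n\rho(u_n)\le1_{A_n}\tilde\Delta_nu_n$. The left side has weighted sum zero. So the $\|\cdot\|_1$ distance between the two sides is the weighted sum of the right side, which tends to $\int\mathcal L\rho(f)\,d\mu=0$.

The sum in part 2 equals $-\sum_{u_n(y)=0}\tilde m_y\tilde\Delta_nu_n(y)$. It tends to $-\int a\mathcal Lf\,d\mu$, where $a$ is the density of $\{u_n=0\}$. By (6), $a$ vanishes off $\{f=0\}$, so the integral is zero.

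For part 3, choose $K>0$ so that $\xi\le K\psi^l$ for all $l$ on a neighborhood of $\operatorname{supp}\xi$. Subtract from $\xi$ a smooth non-negative function that vanishes on $\operatorname{supp}\xi$ and is large off that neighborhood. This gives a smooth $\theta$ with $\rho(\theta)=\xi$ and $\theta\le K\psi^l$ everywhere.

Take an approximant $\theta_n$ of $\theta$. For each $l$ in turn, replace it by $\theta_n-\rho(\theta_n-K\psi_n^l)$. By part 1 it remains an approximant of $\theta$, and now $\theta_n\le K\psi_n^l$ for all $l$. By part 1 again, $\rho(\theta_n)$ is as required. ∎

**Step 1: the regions.** Draw $B$ with smooth edges, and mark an interior point $q_{ij}$ on each edge. The *star* of $i$ consists of $i$ and its incident half-edges, without the marked points. There are smooth functions $\zeta^i$ such that:

- on the star of $i$, we have $\zeta^i>\zeta^l$ for all $l\ne i$;
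- near $q_{ij}$, we have $\zeta^i=1+s$, $\zeta^j=1-s$, and all other $\zeta^l=0$.

Here $s$ is a local coordinate along the edge that vanishes at $q_{ij}$. Such functions exist locally, and the conditions are convex, so a partition of unity gives them globally. Let $U_i$ be the component of $\bigcap_{l\ne i}\{\zeta^i>\zeta^l\}$ that contains the star of $i$.

Fix approximants $\zeta_n^i$. Partition $V(G_n)$ into sets $V_n^i$ by assigning each vertex to an index that maximizes $\zeta_n^i$ there. By (6), the density of $V_n^i$ is $1$ on $U_i$.

**Step 2: components are spread evenly.** Let $A_n$ be any union of components of the subgraph induced on $V_n^i$, with density $a$. We claim that $a$ is constant on $U_i$.

Let $0\le\xi\in C_c^\infty(U_i)$. Lemma 13(3), applied to the differences $\zeta_n^i-\zeta_n^l$, gives an approximant $\xi_n\ge0$ that vanishes outside $V_n^i$. Every edge leaving $A_n$ ends outside $V_n^i$. Apply (7) to $\xi_n$ and an approximant of any smooth $f$. The right side tends to zero by Lemma 13(2), so
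$$\int a\,(\xi\mathcal Lf-f\mathcal L\xi)\,d\mu=0.$$
By linearity this holds for all $\xi\in C_c^\infty(U_i)$. Replacing $(\xi,f)$ by $(f\xi,1)$ gives $\int a\mathcal L(f\xi)\,d\mu=0$. Adding the two identities gives $\int a\operatorname{div}(\xi\nabla f)\,d\mu=0$.

Every smooth vector field compactly supported in $U_i$ is a finite sum of fields $\xi\nabla f$. Hence $\nabla a=0$ in distributions, and $a$ equals a constant $\alpha$ on the connected set $U_i$.

Fix a nonzero $\beta_i\ge0$ in $C_c^\infty(U_i)$. For each component $X$ of $V_n^i$, let $d(X)$ be proportional to $\sum_{x\in X}\tilde m_x\beta_i(p_n(x))$, normalized to have total one. The normalizing sum tends to $\int\beta_i\,d\mu>0$. Thus
$$d(A_n)\to\alpha.\tag{8}$$

**Step 3: flux between components.** Fix $ij\in E(B)$, and put $\psi=\zeta^i-\zeta^j$ and $\psi_n=\zeta_n^i-\zeta_n^j$. Take a small coordinate ball about $q_{ij}$. Its halves $\{\psi>0\}$ and $\{\psi<0\}$ lie in $U_i$ and $U_j$. Choose a smooth $\xi\ge0$ supported in the ball, with hypersurface integral
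$$\int_{\{\psi=0\}}\xi\,|\nabla\psi|=1.$$
Lemma 13(3), applied to $\zeta_n^i-\zeta_n^l$ for $l\ne i,j$, gives an approximant $\xi_n\ge0$ that vanishes outside $V_n^i\cup V_n^j$. For components $X$ of $V_n^i$ and $Y$ of $V_n^j$, define
$$W(X,Y)=\sum_{x\in X,\,y\in Y}\tilde c_{xy}\big(\psi_n(x)\xi_n(y)-\psi_n(y)\xi_n(x)\big).$$
Each term is non-negative, because $\psi_n(x)\ge0\ge\psi_n(y)$. Let $W_i(X)$ and $W_j(Y)$ be the marginals of $W$.

Apply (7) to $\psi_n$ and $\xi_n$, with $A_n$ as in Step 2. The edges into $V_n^j$ contribute $W_i(A_n)$. All other boundary edges end where $\xi_n=0$, so they contribute $o(1)$ by Lemma 13(2). Inside the ball, $a=\alpha$ on $\{\psi>0\}$, and $a=0$ on $\{\psi<0\}$ by (6). Green's formula on $\mathcal M$ now gives
$$W_i(A_n)\to\alpha\int_{\{\psi>0\}}(\xi\mathcal L\psi-\psi\mathcal L\xi)\,d\mu=\alpha.$$

Together with (8), this shows that $W_i(A_n)-d(A_n)\to0$ for *every* sequence of unions of components. Choose first the components where $W_i>d$, and then the remaining ones. We obtain $\sum_X|W_i(X)-d(X)|\to0$. The same holds for $W_j$, since exchanging $i$ and $j$ and negating $\psi_n$ leaves $W$ unchanged.

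Where $W(X,Y)>0$, put
$$w(XY)=W(X,Y)\min\Big\{1,\frac{d(X)}{W_i(X)},\frac{d(Y)}{W_j(Y)}\Big\}.$$
Both marginals of $w$ are at most $d$. The mass lost is at most $\sum|W_i-d|+\sum|W_j-d|$, so the total mass tends to one. Contract every component, and keep the edges with $w>0$. For large $n$, this minor is an $\epsilon$-cover of $B$. This proves part 1.

**Step 4: convergence of eigenvalues.** Take $A_n$, $\xi\ne0$ and $\xi_n$ as in Step 2, and put $z_n=h_n1_{A_n}\xi_n$. Multiplying $\xi_n$ by $1_{A_n}$ does not increase its difference across any edge. So (3) gives
$$\langle\Delta_nz_n,z_n\rangle\le\|\xi_n\|_\infty\|\tilde\Delta_n\xi_n\|_1+o(1)\le C'.$$
Moreover, $\|z_n\|^2\to\alpha\|\xi\|^2$ and $\langle z_n,S_n\phi_k\rangle\to\alpha\langle\xi,\phi_k\rangle$.

Suppose that $\lambda_k<\lambda_{k+1}$. By Proposition 4, (D2) and the convergence of eigenvalues, $S_n\phi_0,\dots,S_n\phi_k$ are within $o(1)$ of an orthonormal basis of the span of the first $k+1$ eigenvectors of $\Delta_n$. Therefore
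$$\alpha\|\xi\|^2\le\alpha^2\|\xi\|^2+C'/\lambda_{k+1}.$$
Letting $k\to\infty$ gives $\alpha\in\{0,1\}$.

If all weights in a fiber were at most $1-\delta$, with $0<\delta\le1/3$, some union of components would have weight in $[\delta,1-\delta]$. By (8), the largest weight in each fiber therefore tends to one. By Definition 5(3), the heaviest vertices of adjacent fibers are adjacent for large $n$. They form a copy of $B$. ∎

### A.3 Proof of Proposition 8

**Part 1.** Put $t=1/n$, and partition $\mathcal M$ into cells of positive measure and diameter at most $t^2$. Take the cells as vertices, with
$$m_x=\mu(x),\qquad c_{xy}=t^{-1}\langle1_x,e^{-t\mathcal L}1_y\rangle.$$
Identify graph signals with piecewise constant functions, and let $S_n$ be the orthogonal projection onto them. Then $\Delta_n=S_nt^{-1}(1-e^{-t\mathcal L})$ on these functions. For $f\in PW$ we have $\|S_nf-f\|=O(t^2)$, and (D1)–(D3) follow.

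**Part 2.** We use two facts. A Riemannian surface has smooth triangulations carrying piecewise flat metrics that are arbitrarily close to its own metric in the bi-Lipschitz sense [7]. Every triangulated piecewise flat surface can be subdivided into non-obtuse triangles (Burago and Zalgaller; see [20]).

Choose such a metric within a factor $1+1/n$, and a non-obtuse subdivision. Refine it by repeated midpoint subdivision, which preserves angles. Stop when all triangles have diameter at most $1/n$ and the linear interpolants of $\phi_0,\dots,\phi_n$ have $H^1$ error at most $1/n$.

Let $m_x$ be one third of the area of the triangles at $x$. Let $c_{xy}\ge0$ be half the sum of the cotangents of the two angles opposite $xy$. Let $S_n$ evaluate at the vertices. The vertex measures converge weakly to $\mu$, which gives (D1) with $C=1$, and (D3).

Write $I$ for linear interpolation. In the flat metric, $\langle\Delta_nu,v\rangle=\int\nabla Iu\cdot\nabla Iv$ and $\langle u,v\rangle=\int I(uv)$. Also $(Iv)^2\le I(v^2)$, and
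$$|I(uv)-Iu\,Iv|\le n^{-2}|\nabla Iu||\nabla Iv|.$$
For fixed $k$ and $u=S_n\phi_k$, it follows, uniformly in $v$, that
$$\langle(\Delta_n-\lambda_k)u,v\rangle=\int_{\mathcal M}(\nabla\phi_k\cdot\nabla Iv-\lambda_k\phi_kIv)\,d\mu+o(1)\langle(1+\Delta_n)v,v\rangle^{1/2}.$$
The integral vanishes. For $v=u-(1+\lambda_k)(1+\Delta_n)^{-1}u$, the left side equals $\langle(1+\Delta_n)v,v\rangle$, so $\|v\|\to0$. This is (1), and the last step of the proof of Proposition 2 shows that these meshes discretize $\mathcal M$.

For a covering with $k$ sheets, lift the meshes and divide all weights by $k$. The pullback $T$ of signals is an isometry that commutes with $\rho$ and intertwines the Laplacians. Use $TS_n$ as the sampling operator.

**Part 3.** The circle is discretized by equally spaced cycles, and the two surfaces by the meshes above. Each of the three manifolds fibers over $\mathbb R/\mathbb Z$. The associated infinite cyclic cover is a line or an open cylinder, with a real height function.

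Lift $G_n$ to this cover, keep the vertices with height in $[0,k)$, and divide all weights by $k$. The result is a path or a planar graph, with Laplacian $\Delta_n^{(k)}$. The pullback $T$ is again an isometry that commutes with $\rho$. The number of vertices that lost a neighbor is bounded independently of $k$, so
$$\|\Delta_n^{(k)}T-T\Delta_n\|\le C_nk^{-1/2}.$$
Choose $k=k_n$ so that this tends to zero. ∎

### A.4 Proof of Theorem 10

Sufficiency follows from Proposition 8(2). For necessity we use the following theorem of Robertson and Seymour [19]. Let $F$ be a graph embeddable in a surface $\mathcal M$ other than the sphere. There is $k$ such that any graph embedded in $\mathcal M$ that meets every non-contractible closed curve at least $k$ times has $F$ as a minor.

**Lemma 14.** Let $\chi(\mathcal M)<0$ and $F\in\mathcal G_{\mathcal M}$. There is a triangulation $B$ of $\mathcal M$ in which every subgraph with $\mathsf e>3\mathsf v$ has $F$ as a minor.

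*Proof.* Take $k$ as above and $L=3-3\chi(\mathcal M)$. Choose $B$ so fine that all closed walks of length at most $kL$ are contractible. Let $B'$ be a subgraph with $\mathsf e>3\mathsf v$, which we may assume connected.

The boundary circles of a regular neighborhood of $B'$ follow closed walks of lengths $\ell_1,\dots,\ell_b\ge3$, whose sum is $2\mathsf e$. The complement of this neighborhood has at most $b$ components, each of Euler characteristic at most one. Hence $\chi(\mathcal M)\le\mathsf v-\mathsf e+b$, and
$$\sum_s(\ell_s-3)\le3\mathsf v-\mathsf e-3\chi(\mathcal M)<-3\chi(\mathcal M).$$
Thus every $\ell_s\le L$. Each boundary circle is therefore contractible and bounds a disc. This disc cannot contain $B'$, which is not planar. So all faces of $B'$ are discs of boundary length at most $L$.

A closed curve meeting $B'$ fewer than $k$ times is now homotopic to a walk of length at most $kL$, and is therefore contractible. Hence $B'$ has $F$ as a minor. ∎

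Suppose that $\mathcal G_\Sigma$ discretizes $\mathcal M$. By the classification of surfaces, $\mathcal M$ is a summand of $\Sigma$ whenever $\chi(\Sigma)<\chi(\mathcal M)$, unless $\mathcal M$ is non-orientable and $\Sigma$ is orientable. In that exceptional case, the orientable double cover is a summand if $\chi(\Sigma)\le2\chi(\mathcal M)$.

*Case 1: some $F\in\mathcal G_{\mathcal M}$ does not embed in $\Sigma$.* Take $B$ from Lemma 14, so that $\mathsf e(B)-3\mathsf v(B)=-3\chi(\mathcal M)$. By Theorem 7, $B$ has an $\epsilon$-cover $H\in\mathcal G_\Sigma$. Euler's inequality gives
$$\mathsf e(H^t)-3\mathsf v(H^t)\le3\max\{0,-\chi(\Sigma)\}$$
for all $t$. For $t\ge1/2$ the left side is at most zero, because $H^t$ is then a subgraph of $B$ with no $F$ minor. Integrating with (2) and letting $\epsilon\to0$,
$$-3\chi(\mathcal M)\le\tfrac32\max\{0,-\chi(\Sigma)\}.$$
Thus $\chi(\Sigma)\le2\chi(\mathcal M)<\chi(\mathcal M)$, which suffices.

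*Case 2: $\mathcal G_{\mathcal M}\subseteq\mathcal G_\Sigma$.* Projective-planar graphs have unbounded orientable genus [3], so the exceptional case does not occur. Take the barycentric subdivision of a triangulation of $\mathcal M$, in which every 3-cycle bounds a face, and embed its graph in $\Sigma$. Euler's inequality gives $\chi(\Sigma)\le\chi(\mathcal M)$. If the inequality is strict, we are done. If equality holds, all faces in $\Sigma$ are triangles, and there are as many of them as there are 3-cycles. The two triangulations then have the same faces, so $\Sigma\cong\mathcal M$. ∎

## References

[1] L. Ahlfors. Zur Theorie der Überlagerungsflächen. *Acta Math.* 65, 1935.

[2] W. Arendt. Does diffusion determine the body? *J. Reine Angew. Math.* 550, 2002.

[3] L. Auslander, T. A. Brown, J. W. T. Youngs. The imbedding of graphs in manifolds. *J. Math. Mech.* 12, 1963.

[4] I. Benjamini, O. Schramm. Recurrence of distributional limits of finite planar graphs. *Electron. J. Probab.* 6, 2001.

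[5] M. Briański, J. Davies, J. Tan. On high genus extensions of Negami's conjecture. arXiv:2412.04420.

[6] D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4, 2014.

[7] J. Cheeger, W. Müller, R. Schrader. On the curvature of piecewise flat spaces. *Comm. Math. Phys.* 92, 1984.

[8] M. Chimani, M. Derka, P. Hliněný, M. Klusáček. How not to characterize planar-emulable graphs. arXiv:1107.0176.

[9] Y. Colin de Verdière. Sur un nouvel invariant des graphes et un critère de planarité. *J. Combin. Theory B* 50, 1990.

[10] J. Kelner, J. R. Lee, G. Price, S.-H. Teng. Metric uniformization and spectral bounds for graphs. *Geom. Funct. Anal.* 21, 2011.

[11] H. A. Kierstead, D. Yang. Orderings on graphs and game coloring number. *Order* 20, 2003.

[12] C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, D. Cremers. Graph neural networks are not continuous across graph resolutions. arXiv:2605.31315.

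[13] K. Kuwae, T. Shioya. Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry. *Comm. Anal. Geom.* 11, 2003.

[14] J. R. Lee. Conformal growth rates and spectral geometry on distributional limits of graphs. arXiv:1701.01598.

[15] R. Levie, W. Huang, L. Bucci, M. Bronstein, G. Kutyniok. Transferability of spectral graph convolutional neural networks. *J. Mach. Learn. Res.* 22, 2021. arXiv:1907.12972.

[16] W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.* 174, 1967.

[17] S. Negami. The spherical genus and virtually planar graphs. *Discrete Math.* 70, 1988.

[18] N. Robertson, P. D. Seymour. Graph minors V. Excluding a planar graph. *J. Combin. Theory B* 41, 1986.

[19] N. Robertson, P. D. Seymour. Graph minors VII. Disjoint paths on a surface. *J. Combin. Theory B* 45, 1988.

[20] S. Saraf. Acute and nonobtuse triangulations of polyhedral surfaces. *European J. Combin.* 30, 2009.

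[21] Z. Wang, L. Ruiz, A. Ribeiro. Geometric graph filters and neural networks: limit properties and discriminability trade-offs. arXiv:2305.18467.
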